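# A One-Inequality Proof of Convergence for Cubic Regularized ADMM

Claude

*Autonomous unpublished manuscript*

***Abstract*—Shi and Eryilmaz introduced Cubic Regularized ADMM (CR-ADMM) to find local minima of the sum of a Hessian-Lipschitz function and a smooth convex function. We give a short proof of their main theorem, with the same assumptions and the same range of the penalty parameter. A single inequality shows that the iterates are bounded and that all their limit points are local minima. It uses only Taylor's formula and convexity, and needs no analysis of the cubic subproblem. We also show that convergence in this theorem has to mean convergence to the set of local minima: under the stated assumptions, the iterates need not have a single limit.**

## I. Introduction

Descent methods for non-convex problems can stall at saddle points. Cubic regularization [11] avoids strict saddle points, but requires a Lipschitz Hessian, which regularizers such as the Huber function lack. Shi and Eryilmaz [15] therefore considered

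$$\min_{x\in\mathbb R^n} h(x):=f(x)+g(x), \tag{1}$$

where only $f$ has a Lipschitz Hessian. Their method, CR-ADMM, takes a cubic step for $f$ and a proximal step for $g$. Its main guarantee, Theorem 1 of [15], is that the iterates stay bounded and approach local minima from any starting point.

The proof in [15] follows the augmented Lagrangian through the three updates, with one lemma for each, and then bounds it from below. It imports two lemmas on the cubic step from [11]. Finally, it derives four limiting optimality conditions and combines them with Weyl's theorem. We know of no other proof of this theorem.

We instead compare each iterate with an arbitrary test point $z$, directly in terms of $h$. The contributions are as follows.

- Section IV proves the theorem from one inequality. Taking $z$ to be the current iterate gives descent. Keeping $z$ fixed and passing to the limit gives the first-order and second-order conditions together. None of the lemmas just listed is used.
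- Section V shows that the same inequality also yields the convergence rate for exact CR-ADMM.
- Section VI settles the meaning of "converges". The argument in [15] identifies limit points but does not show that there is only one. We give an example, satisfying all the assumptions, in which there is more than one.

The proof of the main theorem does not depend on Sections V and VI.

### A. Related Works

Descent of the augmented Lagrangian is the usual route to convergence of non-convex ADMM [6], [7], [18]. From these works and [15] we take the observation that the multiplier equals the gradient of the smooth term.

The closest analysis to ours is that of Themelis and Patrinos [17], who treat exactly solved subproblems and first-order stationarity. Our bound (8) is a version of their sandwiching property [17, Proposition 3.3] with a cubic error; compare also [15, Eq. (7)]. They prove descent by a separate computation, which gives sharp parameter ranges. Our observation is that, in the range used by [15], the sandwich and an elementary contraction already suffice.

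Passing to the limit in a model inequality with a free test point is standard for majorization-minimization; see Razaviyayn, Hong and Luo [14], and Necoara and Lupu [10] for higher-order models. Comparing the cubic model with the function plus a cubic term goes back to Nesterov and Polyak [11]. Other second-order guarantees for splitting methods [2], [5], [8], [9] concern different algorithms.

Non-convergence along a spiral valley is an idea of Curry [4], with explicit gradient-flow examples by Palis and de Melo [13] and Absil, Mahony and Andrews [1]. Recent discrete examples concern AdaGrad [3] and variable-smoothing splitting [16]. Section VI adapts this idea to CR-ADMM.

## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\langle\cdot,\cdot\rangle$ for the inner product, and $\lambda_{\min}$ for the least eigenvalue. A *limit point* of a sequence is the limit of a subsequence.

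### B. Definitions

**Definition 1.** A function $\phi$ is *$L$-smooth* if $\nabla\phi$ is $L$-Lipschitz, and *$\rho$-Hessian Lipschitz* if $\nabla^2\phi$ is $\rho$-Lipschitz. It is *coercive* if $\phi(x)\to\infty$ whenever $\|x\|\to\infty$.

**Definition 2.** A point where $\nabla\phi$ vanishes is *stationary*. A stationary point that is not a local minimum is a *saddle point*.

We use the two usual Taylor estimates. If $\phi$ is convex and $L$-smooth, then

$$0\le \phi(x+s)-\phi(x)-\langle\nabla\phi(x),s\rangle\le \tfrac L2\|s\|^2. \tag{2}$$

If $\phi$ is $\rho$-Hessian Lipschitz, then

$$\Big|\phi(x+s)-\phi(x)-\langle\nabla\phi(x),s\rangle-\tfrac12\langle\nabla^2\phi(x)s,s\rangle\Big|\le\tfrac\rho6\|s\|^3. \tag{3}$$

Both follow by integrating along the segment from $x$ to $x+s$.

## III. Problem Setup and Algorithm

The assumptions on (1) are those of [15].

**Assumption 1.** $h$ is coercive and bounded below.

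**Assumption 2.** $f$ is $\rho$-Hessian Lipschitz, where $\rho>0$.

**Assumption 3.** $g$ is convex and $L_g$-smooth, and is twice differentiable near each stationary point of $h$.

**Assumption 4.** There is $\zeta>0$ such that $\lambda_{\min}(\nabla^2h(x))<-\zeta$ at every saddle point $x$ of $h$.

For a penalty parameter $\beta>0$, the augmented Lagrangian is

$$\mathcal L_\beta(x,y,\gamma)=f(x)+g(y)+\langle\gamma,x-y\rangle+\tfrac\beta2\|x-y\|^2.$$

Given $(x_t,y_t,\gamma_t)$, put $\ell_t=\mathcal L_\beta(\cdot,y_t,\gamma_t)$. This function differs from $f$ by a quadratic, so it is $\rho$-Hessian Lipschitz. Its cubic model is

$$\bar f_t(x_t+s)=\ell_t(x_t)+\langle\nabla\ell_t(x_t),s\rangle+\tfrac12\langle\nabla^2\ell_t(x_t)s,s\rangle+\tfrac\rho6\|s\|^3.$$

**Algorithm 1 (CR-ADMM [15]).** Start from any $(x_0,y_0,\gamma_0)$. For $t=0,1,\dots$:

1. Choose any $x_{t+1}\in\arg\min_x\bar f_t(x)$.
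2. Set $y_{t+1}=\arg\min_y\mathcal L_\beta(x_{t+1},y,\gamma_t)$.
3. Set $\gamma_{t+1}=\gamma_t+\beta(x_{t+1}-y_{t+1})$.

Both minima exist, since the first objective is coercive and the second is strongly convex. The optimality condition of Step 2, together with Step 3, reads

$$\nabla g(y_{t+1})=\gamma_t+\beta(x_{t+1}-y_{t+1})=\gamma_{t+1}. \tag{4}$$

## IV. Convergence Analysis

We state the theorem, establish one lemma, and then deduce the theorem from it.

**Theorem 1** (Shi and Eryilmaz [15]). *Let Assumptions 1–4 hold and let $2L_g<\beta<\zeta$. Then the sequence $\{(x_t,y_t,\gamma_t)\}$ is bounded, and every limit point of $\{x_t\}$ is a local minimum of $h$. Thus $x_t$ converges to the set of local minima.*

**Remark 1.** The wording in [15] is that $x_t$ "converges to a local minimum". Theorem 1 is what the argument there establishes. Corollary 1 gives a single limit when some limit point is a strict local minimum. Without an additional hypothesis, the single-limit reading is false, by Proposition 1.

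Our potential is

$$V_t=h(x_t)+\tfrac\beta2\|x_t-y_t\|^2.$$

**Lemma 1.** *Under the hypotheses of Theorem 1, suppose that $\gamma_t=\nabla g(y_t)$, as holds for all $t\ge1$ by (4). Then for every $z\in\mathbb R^n$,*

$$V_{t+1}+\tfrac\beta8\|x_{t+1}-y_t\|^2\le h(z)+\tfrac\beta2\|z-y_t\|^2+\tfrac\rho3\|z-x_t\|^3. \tag{5}$$

*Proof.* Put $a=x_{t+1}-y_{t+1}$ and $b=y_{t+1}-y_t$. By (4), $\beta a=\nabla g(y_{t+1})-\nabla g(y_t)$. Convexity of $g$ gives $\langle a,b\rangle\ge0$, and $L_g\le\beta/2$ gives $2\|a\|\le\|b\|$. Hence $2\|a\|\le\|b\|\le\|a+b\|$, that is,

$$\|x_{t+1}-y_{t+1}\|\le\tfrac12\|x_{t+1}-y_t\|. \tag{6}$$

Next, since $\gamma_t=\nabla g(y_t)$,

$$\ell_t(z)=h(z)+\tfrac\beta2\|z-y_t\|^2-\big[g(z)-g(y_t)-\langle\nabla g(y_t),z-y_t\rangle\big]. \tag{7}$$

By (2), the bracket lies between $0$ and $\frac\beta4\|z-y_t\|^2$. By (3), $\bar f_t(z)-\ell_t(z)$ lies between $0$ and $\frac\rho3\|z-x_t\|^3$. Use these bounds at $x_{t+1}$ and at $z$. Since $x_{t+1}$ minimizes $\bar f_t$,

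$$
\begin{aligned}
h(x_{t+1})+\tfrac\beta4\|x_{t+1}-y_t\|^2&\le\bar f_t(x_{t+1})\le\bar f_t(z)\\
&\le h(z)+\tfrac\beta2\|z-y_t\|^2+\tfrac\rho3\|z-x_t\|^3.
\end{aligned}\tag{8}
$$

By (6), the left side of (5) is at most the left side of (8). ∎

*Proof of Theorem 1.* Taking $z=x_t$ in (5) gives

$$V_{t+1}+\tfrac\beta8\|x_{t+1}-y_t\|^2\le V_t\qquad(t\ge1). \tag{9}$$

Since $V_t\ge\inf h$, the sequence $V_t$ decreases to a finite limit $V_\infty$, and $x_{t+1}-y_t\to0$. By (6), $x_t-y_t\to0$, so $h(x_t)\to V_\infty$. Coercivity now bounds $x_t$, and hence also $y_t$ and $\gamma_t=\nabla g(y_t)$.

Let $x_t\to x^*$ along a subsequence. Then $y_t\to x^*$ along the same subsequence, and $h(x^*)=V_\infty$. Passing to the limit in (5) with $z$ fixed gives

$$h(x^*)\le h(z)+\tfrac\beta2\|z-x^*\|^2+\tfrac\rho3\|z-x^*\|^3\qquad\text{for all }z.$$

The right side is therefore minimized at $z=x^*$. Its gradient vanishes there, so $\nabla h(x^*)=0$. By Assumption 3 its Hessian exists there, and so

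$$\nabla^2h(x^*)+\beta I\succeq0.$$

Since $\beta<\zeta$, Assumption 4 shows that $x^*$ is not a saddle point. It is thus a local minimum. ∎

A classical argument of Ostrowski [12] gives a sufficient condition for a single limit.

**Corollary 1.** *In Theorem 1, if some limit point $x^*$ is a strict local minimum, then $x_t\to x^*$.*

*Proof.* All limit points have the value $h(x^*)=V_\infty$. For each small $\varepsilon>0$, the compact shell $\varepsilon\le\|x-x^*\|\le2\varepsilon$ therefore contains no limit point, and is visited only finitely often. Also, $x_{t+1}-x_t=(x_{t+1}-y_t)+(y_t-x_t)\to0$, so eventually no step can cross the shell. The sequence enters the inner ball infinitely often, and hence eventually stays in it. ∎

## V. Convergence Rate

The rate in [15] is measured by the derivatives of $\mathcal L_\beta$ at $(x_{t+1},y_t,\gamma_t)$. As there, put

$$p_t=\nabla\ell_t(x_{t+1}),\qquad q_t=\lambda_{\min}(\nabla^2\ell_t(x_{t+1})).$$

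**Corollary 2.** *Under the hypotheses of Theorem 1, let $T\ge3$ and*

$$\eta=4\sqrt{\frac{V_1-\inf h}{\beta(T-2)}}.$$

*For some $t\in\{2,\dots,T-1\}$, the derivatives at $(x_{t+1},y_t,\gamma_t)$ satisfy*

$$\|\partial_\gamma\mathcal L_\beta\|\le\eta,\qquad\|\partial_y\mathcal L_\beta\|\le\beta\eta,\qquad\max\Big\{\sqrt{\|p_t\|/\rho},\,-\tfrac{2}{3\rho}q_t\Big\}\le2\eta.$$

*Proof.* Let $d_t=\|x_{t+1}-y_t\|$. Summing (9) gives $\sum_{t\ge1}d_t^2\le8(V_1-\inf h)/\beta$. Hence $d_{t-1}^2+d_t^2\le\eta^2$ for some $t$ in the stated range. By (4), the first two norms equal $d_t$ and $\beta d_t$.

Put $s=x_{t+1}-x_t$. By (6), $\|s\|\le d_t+\frac12d_{t-1}\le\frac32\eta$. The gradient and Hessian of $\frac\rho6\|s\|^3$ have norms $\frac\rho2\|s\|^2$ and $\rho\|s\|$. The necessary conditions for a minimum of $\bar f_t$ thus give

$$\|\nabla\ell_t(x_t)+\nabla^2\ell_t(x_t)s\|=\tfrac\rho2\|s\|^2,\qquad\nabla^2\ell_t(x_t)\succeq-\rho\|s\|I.$$

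Since $\nabla^2\ell_t$ is $\rho$-Lipschitz, $\|p_t\|\le\rho\|s\|^2$ and $q_t\ge-2\rho\|s\|$. The maximum is therefore at most $\frac43\|s\|\le2\eta$. ∎

All three bounds are $O(T^{-1/2})$. Corollary 1 of [15], which selects the index differently, has this order for the first two and $O(T^{-1/3})$ for the third.

## VI. An Example Without a Single Limit

Use polar coordinates $(r,\theta)$ on $\mathbb R^2$, and put $u=1/(r-1)$ for $r>1$. Let $g=0$ and

$$f=\begin{cases}r^2\exp\big(-u+2\sin(u-\theta)\big),&r>1,\\0,&r\le1.\end{cases}$$

As in [1], [13], the graph has a valley that winds infinitely often around a circle.

**Proposition 1.** *These functions satisfy Assumptions 1–4 for some $\rho>0$ and for all $L_g\ge0$ and $\zeta>0$. Whenever $2L_g<\beta<\zeta$, there is a starting point for which the CR-ADMM sequence $\{x_t\}$ does not converge.*

*Proof.* We first check the assumptions. For $1<r\le2$, each Cartesian partial derivative of $f$ is bounded by a polynomial in $u$ times $e^{-u}$. Hence $f$ is $C^\infty$ across the unit circle. For $r\ge2$, the derivatives of $u$ and $\theta$ of order $k\ge1$ are $O(r^{-k})$, so the third derivatives of $f$ are $O(1/r)$. The third derivatives are thus bounded on $\mathbb R^2$, which gives Assumption 2.

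Assumption 1 holds because $f\ge0$ everywhere and $f\ge e^{-3}r^2$ for $r\ge2$. Assumption 3 is trivial. Along each curve $u-\theta=\text{const}$ in the region $r>1$,

$$\frac{d}{dr}\log f=\frac2r+u^2>0.$$

The stationary points are therefore exactly the points of the closed unit disk. All are global minima, so Assumption 4 holds for every $\zeta$.

Now start with $y_0=x_0$ and $\gamma_0=0$. Then $y_t=x_t$ and $\gamma_t=0$ for all $t$, and Lemma 1 with $z=x_t$ gives

$$f(x_{t+1})+\tfrac\beta8\|x_{t+1}-x_t\|^2\le f(x_t)\qquad(t\ge0). \tag{10}$$

Choose $\delta\in(0,\frac12)$ such that $8f/\beta\le(r-1)^6$ for $1<r<1+\delta$. Then choose $x_0$ with

$$0<f(x_0)<\min_{r\ge1+\delta}f.$$

Write $r_t,\theta_t,u_t$ for the values at $x_t$. By (10), $r_t<1+\delta$ for all $t$. If $r_t>1$, then (10) also gives $|r_{t+1}-r_t|\le(r_t-1)^3$, and consequently

$$r_{t+1}-1\ge\tfrac34(r_t-1)>0,\qquad|u_{t+1}-u_t|\le\tfrac43(r_t-1).$$

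By induction, these bounds hold for all $t$. Theorem 1 gives $r_t\to1$. Thus $u_t\to\infty$ and $u_{t+1}-u_t\to0$.

Suppose that $x_t$ converges. Its limit lies on the unit circle, so the angles $\theta_t$ can be chosen to converge. Then $\psi_t=u_t-\theta_t$ tends to infinity with increments tending to zero, and

$$\log f(x_t)=(2\log r_t-\theta_t)-\psi_t+2\sin\psi_t,$$

where the term in parentheses converges. Let $i_k\le j_k$ be the first indices at which $\psi_t$ is at least $2\pi k$ and $2\pi k+\pi/2$, respectively. Both indices tend to infinity, and both overshoots tend to zero. Hence

$$\log f(x_{j_k})-\log f(x_{i_k})\longrightarrow2-\frac\pi2>0.$$

This contradicts (10), by which $f(x_t)$ is non-increasing. ∎

## VII. Conclusion

For $\beta>2L_g$, an iteration of CR-ADMM satisfies inequality (5), which compares it with a proximal step on $h$ up to a cubic error. Boundedness, stationarity and the exclusion of saddle points all follow from this comparison. The proof uses nothing about the cubic step except that it minimizes its model. Under Assumptions 1–4 alone, the conclusion cannot be strengthened to convergence to a single point.
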